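# A Short Proof of Geyer's Theorem on Minimizers of Random Convex Functions

Claude

*Autonomous unpublished manuscript*

Suppose random convex functions on a Euclidean space, with infinite values allowed, converge in finite-dimensional distribution on a dense set. Suppose the limit is almost surely convex, lower semicontinuous, finite on some nonempty open set, and uniquely minimized. Geyer's theorem says that approximate minimizers, and the values attained at them, then converge in law. We give a short proof from the definition of convexity, the Heine-Borel theorem, and the finite-dimensional portmanteau theorem. It rests on one observation: a convex set can be confined to a ball by requiring it to contain finitely many points and to miss finitely many others. The same observation gives convergence in law of the confidence sets formed from level sets, when these are random closed sets.

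*AMS subject classifications.* Primary 60F05; secondary 52A20, 62F12.

*Key words and phrases.* Argmin theorem, convexity lemma, constrained M-estimation, portmanteau theorem, level set.

**1. Introduction.** Pollard (1991), Davis, Knight and Liu (1992), and Hjort and Pollard (1993), among others, used convexity to pass from pointwise limits of random objective functions to limits of their minimizers. Their functions are real-valued, and their arguments begin by strengthening pointwise convergence to uniform convergence on compact sets. Geyer (1996) admitted the value $+\infty$, and with it constraints that may be random and may vary with the sample size.

His main theorem is the following. Let $g_n$ and $g$ be random lower semicontinuous convex functions from $\mathbb R^d$ to $\overline{\mathbb R}=[-\infty,+\infty]$. Let $D=\{s_1,s_2,\dots\}$ be dense in $\mathbb R^d$, and assume

$$\bigl(g_n(s_1),\dots,g_n(s_j)\bigr)\xrightarrow{\mathcal L}\bigl(g(s_1),\dots,g(s_j)\bigr)\qquad\text{for every } j. \tag{1.1}$$

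Assume also that almost surely $g$ is finite on some nonempty open set and has a unique minimizer $t$. Then approximate minimizers $t_n$ of $g_n$ satisfy $t_n\xrightarrow{\mathcal L}t$ and $g_n(t_n)\xrightarrow{\mathcal L}g(t)$.

Uniform convergence can fail in this setting (Example 1), and the proofs known to us replace it by epiconvergence. Geyer combines the nonstochastic theory of epiconvergence with the Prohorov and Skorohod theorems on spaces of semicontinuous functions. Knight (1999) and Ferger (2021, 2026) also work with epiconvergence in law, and Ferger goes further by treating nonunique minimizers. For real-valued functions of one variable, Ferger (2023) has an argument based on one-sided derivatives.

The proof given here establishes no further mode of convergence for the functions. We show that finitely many strict inequalities on the values of a convex function force the bottom of its epigraph into a small ball in $\mathbb R^{d+1}$. This one inclusion locates the minimizer, locates the minimum value, and prevents escape to infinity. Since the inequalities define an open set in finitely many coordinates, (1.1) applies to them directly. The argument gives joint convergence of $t_n$ and $g_n(t_n)$, and it asks nothing of the paths of $g_n$ except convexity.

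The whole proof consists of Lemma 2.1, Proposition 2.2, and Theorem 3.1. Section 3 also covers the form of Geyer's theorem in which epiconvergence in law is the hypothesis. Section 4 treats confidence sets, and Section 5 has two examples. Section 6 compares the proof with earlier ones and identifies the ideas it borrows.

**2. Minimizers of Nonstochastic Convex Functions.** We begin with sets.

LEMMA 2.1. *In $\mathbb R^k$, let $K$ be a closed set with nonempty interior, $U$ a bounded open set containing $K$, and $Q$ a dense set. There are finite sets $A\subset Q\cap\operatorname{int}K$ and $B\subset Q\setminus K$, with $A$ nonempty, such that every convex set that contains $A$ and misses $B$ lies in $U$.*

PROOF. The set $Q\cap\operatorname{int}K$ lies in no hyperplane, so it contains a set $A$ of $k+1$ affinely independent points. Let $V$ be the interior of their convex hull. Thinking of $V$ as a lamp, define the *shadow* of a point $q$ to be the open set

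$$\bigcup_{\mu>0}\{\,q+\mu(q-v):v\in V\,\}.$$

A point $z$ is in this shadow exactly when $q\in(z+\mu V)/(1+\mu)$ for some $\mu>0$. In that case $q$ lies between $z$ and a point of $V$. So a convex set that contains $A$ and misses $q$ also misses the shadow of $q$.

If $z\notin K$, then for small $\mu$ the nonempty open set $(z+\mu V)/(1+\mu)$ is disjoint from $K$. It contains a point of $Q$, so $z$ is in the shadow of a point of $Q\setminus K$. Hence the compact set $\partial U$ is covered by the shadows of the points of a finite set $B\subset Q\setminus K$. A convex set that contains $A$ and misses $B$ meets $U$ and misses $\partial U$. Being connected, it lies in $U$. □

A function $h:\mathbb R^d\to\overline{\mathbb R}$ is convex when its epigraph

$$\operatorname{epi}h=\{\,(x,y)\in\mathbb R^d\times\mathbb R:h(x)\le y\,\}$$

is convex, and lower semicontinuous when the epigraph is closed. We shall apply the lemma to the *caps*

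$$K_c(h)=\{\,(x,y)\in\operatorname{epi}h:y\le c\,\},\qquad c\in\mathbb R.$$

Call $g$ *regular* if it is convex, lower semicontinuous, finite on some nonempty open set, and has a unique minimizer $t$. Then $g(t)$ is finite. Indeed, if it were $-\infty$, the midpoint of $t$ and a point where $g$ is finite would be a second minimizer.

For $\eta>0$, call $x$ an *$\eta$-minimizer* of $h$ if

$$h(x)\le\max(\inf h+\eta,\,-1/\eta). \tag{2.1}$$

The second term provides for the case $\inf h=-\infty$. The condition becomes stronger as $\eta$ decreases. Fix the dense set $D=\{s_1,s_2,\dots\}$ and write $\pi_jh=(h(s_1),\dots,h(s_j))$.

PROPOSITION 2.2. *Suppose $g$ is regular and $G$ is an open subset of $\mathbb R^d\times\overline{\mathbb R}$ containing $p=(t,g(t))$. Then for some $j$ there is an open set $O\subset\overline{\mathbb R}{}^j$ containing $\pi_jg$ such that*

$$h\text{ convex},\quad \pi_jh\in O,\quad x\text{ a }(1/j)\text{-minimizer of }h\quad\Longrightarrow\quad(x,h(x))\in G. \tag{2.2}$$

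PROOF. Let $U\subset G$ be an open Euclidean ball centered at $p$. The caps $K_c(g)$ are closed and decrease to $\{p\}$ as $c\downarrow g(t)$. So for some $c>g(t)$ the cap $K=K_c(g)$ misses the compact set $\partial U$. Being convex and containing $p$, it lies in $U$. It also has nonempty interior. Indeed, on a $d$-simplex where $g$ is finite, $g$ is bounded above by its largest value at a vertex. Thus $\operatorname{epi}g$ contains an open ball $W$, and $(1-\lambda)p+\lambda W\subset K$ for small $\lambda>0$.

Take $A$ and $B$ from Lemma 2.1 with $Q=D\times\mathbb R$. Points $(s,y)$ of $A$ are interior to $K$, so they satisfy $g(s)<y<c$. Points of $B$ are outside $K$. Therefore $h=g$ satisfies the finitely many strict inequalities

$$\begin{aligned}h(s)&<y&&\text{for }(s,y)\in A,\\ h(s)&>y&&\text{for }(s,y)\in B\text{ with }y\le c.\end{aligned} \tag{2.3}$$

For any convex $h$ satisfying them, $K_c(h)$ is a convex set that contains $A$ and misses $B$. Hence, if $y_0<c$ is the last coordinate of a fixed point of $A$,

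$$K_c(h)\subset U\qquad\text{and}\qquad\inf h<y_0. \tag{2.4}$$

Let $j$ be so large that $\max(y_0+1/j,-j)\le c$. Under (2.4), a $(1/j)$-minimizer $x$ of $h$ has $h(x)\le c$. It also has $h(x)>-\infty$, because $K_c(h)$ is bounded. So $(x,h(x))\in K_c(h)\subset G$. Finally, increase $j$ until (2.3) involves only $s_1,\dots,s_j$, and let $O$ be the open set that (2.3) defines. □

**3. Minimizers of Stochastic Convex Functions.** The one result we take from the theory of weak convergence is the portmanteau theorem (Billingsley, 1999, Theorem 2.1). It says that random elements $X_n$ of a metrizable space converge in law to $X$ if and only if $\liminf_n\Pr(X_n\in G)\ge\Pr(X\in G)$ for every open set $G$.

By a random convex function we mean an $\overline{\mathbb R}$-valued process on $\mathbb R^d$ with convex paths.

THEOREM 3.1. *Suppose $g_n$ and $g$ are random convex functions satisfying (1.1), and $g$ is almost surely regular, with minimizer $t$. Suppose $t_n$ is an $\eta_n$-minimizer of $g_n$, where $t_n$, $g_n(t_n)$, and $\eta_n$ are measurable and $\eta_n\to0$ in probability. Then*

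$$\bigl(t_n,g_n(t_n)\bigr)\xrightarrow{\mathcal L}\bigl(t,g(t)\bigr)\qquad\text{in }\mathbb R^d\times\overline{\mathbb R}. \tag{3.1}$$

PROOF. Discard a null set so that $g$ is always regular, and write $Z_n$ and $Z$ for the two sides of (3.1). Fix an open set $G$. Let $O_j$ be the union of all open sets $O\subset\overline{\mathbb R}{}^j$ that satisfy (2.2). Then $O_j$ is open, is not random, and itself satisfies (2.2).

The events $\{\pi_jg\in O_j\}$ increase with $j$, since $O_j\times\overline{\mathbb R}\subset O_{j+1}$. Each is contained in $\{Z\in G\}$, by (2.2) with $h=g$ and $x=t$. By Proposition 2.2 their union is all of $\{Z\in G\}$. In particular $Z$ is measurable.

Now (2.2) with $h=g_n$ and $x=t_n$ gives

$$\Pr(Z_n\in G)\ge\Pr(\pi_jg_n\in O_j)-\Pr(\eta_n>1/j).$$

By (1.1) and the portmanteau theorem,

$$\liminf_{n\to\infty}\Pr(Z_n\in G)\ge\Pr(\pi_jg\in O_j).$$

The right side increases to $\Pr(Z\in G)$ as $j\to\infty$. Since $G$ was arbitrary, the portmanteau theorem gives (3.1). □

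This contains the theorem of Section 1, as a check of Geyer's conventions shows. His approximate minimizers satisfy $g_n(t_n)\le\inf g_n+\epsilon_n$ when $\inf g_n>-\infty$, and $g_n(t_n)\le r_n$ otherwise, where $\epsilon_n\downarrow0$ and $r_n\downarrow-\infty$. Once $r_n<0$, they are $\eta_n$-minimizers with $\eta_n=\max(\epsilon_n,1/|r_n|)$.

His random functions are random elements of the space $F_c$ of lower semicontinuous convex functions with the epiconvergence topology. This is the metrizable topology generated by the conditions that $\operatorname{epi}h$ miss a given compact set or meet a given open set (Attouch, 1984). Our measurability assumptions on $g_n(s)$ and $g_n(t_n)$ then hold automatically. Indeed, $h(x)>a$ if and only if $\operatorname{epi}h$ misses $C\times\{a\}$ for some closed ball $C\ni x$ with rational center and radius, so $h(x)$ is jointly measurable in $(h,x)$.

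Geyer's Theorem 3.2 assumes convergence in law in $F_c$ in place of (1.1). That form has the same proof, except that Lemma 2.1 is not needed.

THEOREM 3.2. *Theorem 3.1 remains true if (1.1) is replaced by the assumption that $g_n\xrightarrow{\mathcal L}g$ as random elements of $F_c$.*

PROOF. For a nonrandom regular $g$ and an open set $G\ni(t,g(t))$, choose $U$ and $c$ as in the proof of Proposition 2.2, and let $g(t)<y_0<c$. Consider the $h\in F_c$ whose epigraphs miss $\{(x,y)\in\partial U:y\le c\}$ and meet $\{(x,y)\in U:y<y_0\}$. They form an open neighborhood of $g$. They satisfy (2.4), because $K_c(h)$ is convex, meets $U$, and misses $\partial U$. As before, for a large enough $j$ all their $(1/j)$-minimizers satisfy $(x,h(x))\in G$. Now repeat the proof of Theorem 3.1 with $F_c$ in place of $\overline{\mathbb R}{}^j$ and the identity map in place of $\pi_j$, noting that $O_j\subset O_{j+1}$. □

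**4. Confidence Sets.** Nothing in this section is needed for the main theorem. Fix $\gamma>0$ and put

$$L(h)=\{\,x:h(x)\le\inf h+\gamma\,\}.$$

We say that a statement holds for $h$ *near* $g$ if, for some $j$, it holds for all convex $h$ with $\pi_jh$ in some neighborhood of $\pi_jg$.

PROPOSITION 4.1. *Suppose $g$ is regular and $\epsilon>0$. Then $L(g)$ is compact, and for $h$ near $g$ the Hausdorff distance between $L(h)$ and $L(g)$ is at most $\epsilon$.*

PROOF. Put $\alpha=g(t)+\gamma$. Any cap $K_c(g)$ with $c>g(t)$ can be shrunk toward $(t,g(t))$ until it fits inside any other such cap. We have seen that one of them is compact with nonempty interior, so all are. By projection, $L(g)$ is compact and $\{g<\alpha\}$ contains an open ball $W$.

The infimum of $h$ equals its infimum over its $(1/j)$-minimizers. So Proposition 2.2 shows that, for any $\delta>0$, we have $|\inf h-g(t)|\le\delta$ for $h$ near $g$.

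If $x\in L(g)$ and $0<\lambda<1$, then $g<\alpha$ on $(1-\lambda)x+\lambda W$. Hence $D\cap\{g<\alpha\}$ is dense in $L(g)$ and contains a finite $\epsilon$-net of $L(g)$. This net lies in $L(h)$ for $h$ near $g$.

For the other direction, let $U$ be the open $\epsilon$-neighborhood of $K_\alpha(g)$. The caps $K_c(g)$ decrease to $K_\alpha(g)$ as $c\downarrow\alpha$, so one with $c>\alpha$ misses $\partial U$ and therefore lies in $U$. Lemma 2.1 and the corresponding inequalities (2.3) give $K_c(h)\subset U$ for $h$ near $g$. Also $\inf h+\gamma\le c$ for $h$ near $g$. Then $L(h)\times\{c\}\subset U$, so every point of $L(h)$ is within $\epsilon$ of $L(g)$. □

The Painlevé-Kuratowski topology on closed subsets of $\mathbb R^d$ is the metrizable topology generated by the conditions of missing a given compact set or meeting a given open set.

THEOREM 4.2. *Suppose $g_n$ and $g$ are random convex functions satisfying (1.1), $g$ is almost surely regular, and each $L(g_n)$ is a random closed set. Then $L(g_n)\xrightarrow{\mathcal L}L(g)$ in the Painlevé-Kuratowski topology.*

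PROOF. Let $G$ be open in this topology. If $G$ contains a nonempty compact set, it contains all closed sets sufficiently close to that set in Hausdorff distance, since this is true of each generating condition. Let $O_j$ be the largest open subset of $\overline{\mathbb R}{}^j$ such that $L(h)\in G$ whenever $h$ is convex, $L(h)$ is closed, and $\pi_jh\in O_j$. By Proposition 4.1 the events $\{\pi_jg\in O_j\}$ increase to $\{L(g)\in G\}$, apart from a null set. Since $\Pr(L(g_n)\in G)\ge\Pr(\pi_jg_n\in O_j)$, the proof ends like that of Theorem 3.1. □

The sets $L(g_n)$ are random closed sets whenever the $g_n$ are random elements of $F_c$ (Ferger, 2026, Section 4). Thus Theorem 4.2 gives the statement about confidence sets in Geyer's abstract. His Theorem 4.3, which starts from epiconvergence on a compactification of $\mathbb R^d$ and does not assume a unique minimizer, is not reproved here.

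**5. Examples.** Two nonrandom examples on the line explain the shape of the argument.

*Example 1.* Let $g(x)=x$ on $[0,\infty)$ and $g_n(x)=x$ on $[1/n,\infty)$, with the value $+\infty$ elsewhere. Theorem 3.1 applies with $D$ the nonzero rationals. Yet $g_n(t)=+\infty$ for every $n$ at the minimizer $t=0$ of $g$, and convergence is uniform on no neighborhood of $t$. An argument that compares $g_n(t)$ with the values of $g_n$ on a sphere about $t$ therefore cannot start. In Proposition 2.2 the points of $A$ take over the role of $t$.

*Example 2.* Let $g$ be zero at $\sqrt2$ and let $g_n$ be zero on $[1/n,2/n]$, with the value $+\infty$ elsewhere. Then $g_n\to g$ on the rationals, but the minimizers of $g_n$ tend to $0$. So finiteness of $g$ on an open set cannot be dropped. In the proof, this assumption supplies the lamp $V$.

**6. Discussion.** The route through epiconvergence has four stages.

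1. Pointwise convergence of convex functions on a dense set is shown to imply epiconvergence (Rockafellar and Wets, 1998, Theorem 7.17; see also Salinetti and Wets, 1977).
2. The level sets are shown to be eventually bounded.
3. Epiconvergence and boundedness are shown to imply convergence of minimizers and minima (Rockafellar and Wets, 1998, Theorem 7.33).
4. These facts are transferred to convergence in law, by almost sure representation or by a continuous mapping theorem on a function space.

That route can be written briefly by citing its stages, but the cited results then carry the difficulty. Here Section 2 replaces the first three stages and cites nothing. It uses no continuity or Lipschitz property of convex functions, no separation theorem, no recession cones, and no subsequences. The fourth stage becomes an inequality between probabilities in finite dimensions, with no tightness argument and no change of probability space.

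The contribution is the proof, and several of its ingredients have precedents. The sequential form of Proposition 2.2 is a known consequence of stages 1 to 3. Using a sphere as a barrier that convexity cannot cross is the idea of Lemma 2 of Hjort and Pollard (1993), and Geyer uses it for level sets in proving his Proposition 2.4. Cones like our shadows are familiar in derivative-free convex optimization (Nemirovsky and Yudin, 1983; Larson, Leyffer, Palkar and Wild, 2019). The proof of Theorem 3.1 adapts the usual proof of the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1). The step we have not seen in earlier proofs is to put the sphere around the lowest point of the epigraph and cover it by finitely many shadows. That step makes both uniform convergence and epiconvergence unnecessary.
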